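# VOCABULARY CAPACITY OF FINITE MASKS UNDER INDEPENDENT UNMASKING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Masked diffusion writes many tokens at once, each drawn independently given the current state. With an atomless mask, one such update can generate any distribution. We ask what finitely many mask states can do. We study samplers with $M\ge2$ mask states and $T$ steps that reveal positions independently of one another and of token values. Their heads are arbitrary functions of the step and the current state. For fixed $M$ and $T$ and growing sequence length, we determine the critical vocabulary size exactly. Below it, every distribution can be generated with exponentially small output error in relative entropy. Above it, a noisy parity target forces error linear in the length for every schedule and all heads. If masks keep their initial values, the critical size is $MT$. If masks may be refreshed, it solves an explicit recurrence, and its logarithm is asymptotic to $\sqrt{2T\log M}$ as $T$ grows. For a large vocabulary of size $q$, two refreshed masks therefore need about $(\log q)^2/(2\log 2)$ steps, while two persistent masks need about $q/2$. The optimal path error cannot distinguish these two channels.

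## 1 INTRODUCTION

A masked diffusion model starts from a fully masked sequence and fills a random set of positions at each step (Austin et al., 2021; Sahoo et al., 2024). The tokens written in one step cannot observe each other, so heads that predict exact conditional marginals lose their dependence. Distillation replaces those heads by others trained for a few steps. Recent methods also randomize the mask, which gives all heads a common random input. They use either infinitely many mask states (Yoo et al., 2026) or finitely many (Chen et al., 2026a). This raises a basic design question: how many mask states and steps remove the restriction imposed by independent updates?

Analyses of exact marginal heads express the path error through conditional total correlation (Lavenant & Zanella, 2025; Chen et al., 2026b). Our starting point is the work of Anonymous (2027), which allows general mask spaces and refresh kernels and separates three regimes. For $L$ tokens forming noisy pairs, the optimal path error is $\Theta(L/T)$, and exact marginal heads have optimal output error $\Theta(L/T^2)$. With unrestricted heads and an atomless mask, every target has zero output error in one step. The first two quantities do not depend on the masks at all, and the third uses unlimited mask entropy. None of them measures the value of a finite mask alphabet or of refreshing it.

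In this paper, we measure both exactly, for long sequences and worst case targets. The governing quantity is the entropy that a step erases from the mask values and the reveal pattern. A step can write arbitrarily dependent tokens when it erases more entropy than those tokens can carry. Conversely, parity constraints make the private randomness of the heads almost useless, because a head does not know which other positions will be revealed with it. Throughout, reveals are independent and heads see only the step and the current state. Our contributions are the following.

(i) We find the threshold for one transition of any finite masking channel. Let $\xi_j$ be the status of a coordinate at time $j$, either its mask value or "revealed", and let $\Delta_j$ be the reveal increment. As $L$ grows, the transition can reproduce the next state distribution of every target if $H(\xi_j\mid\xi_{j+1})>\Delta_j\log q$. It cannot if the reverse strict inequality holds.

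(ii) For every $M\ge2$ and $T\ge1$, we compute the critical vocabulary size as $L\to\infty$. It is $MT$ for persistent masks. Over all refresh kernels it is given by a recurrence, which also gives an optimal schedule. For fixed $M$ and large $q$, refreshing lowers the required number of steps from about $q/M$ to $(1+o(1))(\log q)^2/(2\log M)$.

(iii) We show that an exponential separation remains at finite lengths. At every length, two refreshed masks reach total variation $\varepsilon$ for every target in $\widetilde O((\log q)^2/\varepsilon)$ steps. At even lengths, persistent masks can need $\Omega(\min\{L,q^{1/3}/M\})$ steps to reach total variation $1/4$.

These are representation results. They do not bound the cost of learning the heads.

## 2 Preliminaries

**Masking Channels.** Tokens lie in $\mathbb Z_q$ with $q\ge2$, and the target is $X\sim p$ on $\mathbb Z_q^L$. We use the channels of Anonymous (2027) with a finite mask alphabet and the same kernels at every coordinate. Time is numbered in the order of generation. A *channel* with $M$ masks and $T$ steps consists of a schedule $0=a_0<\dots<a_T=1$, an initial law on $[M]$, and a refresh kernel on $[M]$ for each step. Put

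$$u_j=1-a_j,\qquad \Delta_j=a_{j+1}-a_j,\qquad \rho_j=\Delta_j/u_j\qquad(0\le j<T).$$

Step $j$ leads from time $j$ to time $j+1$. It reveals a masked coordinate with probability $\rho_j$, whatever its mask value. Otherwise it redraws that value from the refresh kernel. The *status* $\xi_j\in[M]\cup\{*\}$ is the mask value, or $*$ once the coordinate is revealed. It is a Markov chain with $\xi_T=*$.

The status vector $W_j$ consists of $L$ independent copies of this chain, and $\pi$ denotes probabilities of status vectors. Let $S_j$ be the revealed set and $D_j=S_{j+1}\setminus S_j$. A channel is *persistent* if every refresh kernel is the identity. It is *fully refreshed* if the initial law and all kernels are uniform.

**Samplers and Error Criteria.** The state at time $j$ consists of $W_j$ and the tokens on $S_j$. Its true law $P_j$ is that of $(W_j,X_{S_j})$, with $X$ independent of the statuses. Thus $P_T$ is identified with $p$. A *sampler* lets the statuses evolve by the channel. At state $z$ in step $j$, it draws the tokens at positions $i\in D_j$ independently from *heads* $r_{j,i}(\cdot\mid z)$. The heads may depend arbitrarily on $p$, $j$, $i$ and $z$. They observe neither $D_j$ nor earlier states.

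We write $Q_j$ for the sampler's state law. Unless stated otherwise, it starts from $P_0$. The output error is $D_{\rm KL}(p\|Q_T)$. Logarithms are natural, $h_2$ is binary entropy, and TV is total variation. For a set $A$ of steps, let $\xi_A=(\xi_j)_{j\in A}$, $W_A=(W_j)_{j\in A}$, and $\Delta_A=\sum_{j\in A}\Delta_j$.

## 3 Quantifying the Entropy Supplied by Masks

We give a sufficient entropy condition (Section 3.1) and a necessary one (Section 3.2). For a single transition, the two conditions meet (Section 3.3).

### 3.1 Generating Tokens from Mask Randomness

Deterministic heads can agree on one completion of the current state. All randomness must then come from the statuses. This is enough if every set of steps observes more entropy than it writes.

**Theorem 1 (Sufficient mask entropy).** *Fix $q$, a channel, and times $0\le s<t\le T$. Suppose that*

$$H(\xi_A\mid\xi_t)>\Delta_A\log q\qquad\text{for every nonempty }A\subseteq\{s,\dots,t-1\}.\tag{1}$$

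*There is $c>0$ such that, for all sufficiently large $L$ and every target $p$, some sampler started from $P_s$ satisfies $D_{\rm KL}(P_t\|Q_t)\le e^{-cL}$.*

*Proof sketch.* Assign to each state one random completion drawn from its posterior, and let the heads read their tokens from it. Averaged over this assignment, the sampler is exact. Two status histories are correlated only through the steps at which they visit the same state. Condition (1) makes each possible set of such steps contribute exponentially little to a truncated variance. The complete proof is in Appendix B.1. □

The completions need only be pairwise independent within each step. Suppose a circuit samples the conditionals of $p$ exactly from a string of random bits. The total variation guarantee behind Theorem 1 then holds with one call to that circuit per step, seeded by a fixed affine hash of the state. No exponential table is needed in that case, although the circuit itself may be deep.

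### 3.2 Forcing Deterministic Heads

Divide $[L]$ into consecutive blocks of size $k$, allowing the last block to be shorter. Under the *noisy parity target* $p_{k,\eta}$, the blocks are independent. Each is uniform on the strings with zero sum with probability $1-\eta$, and uniform on all strings otherwise. This target has full support for $\eta\in(0,1)$. It extends the binary parity family of Anonymous (2027).

**Theorem 2 (Necessary mask entropy).** *Fix $q,M,T$ and $\gamma>0$. There are $k$, $\eta\in(0,1)$, $c>0$ and $L_0$, depending only on these parameters, with the following property. Suppose a channel with $M$ masks and $T$ steps satisfies*

$$H(\xi_s,\dots,\xi_{t-1}\mid\xi_t)\le(a_t-a_s)\log q-\gamma\tag{2}$$

*for some $s<t$. For $L\ge L_0$ and $p=p_{k,\eta}$, every sampler started from $P_0$ or from $P_s$ has*

$$\mathrm{TV}(P_t,Q_t)\ge1-e^{-cL},\qquad D_{\rm KL}(P_t\|Q_t)\ge cL.$$

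*Proof sketch.* Any step may complete any unfinished block. If one head in that block is random, the parity can then fail. A sampler with few failures must therefore write its most likely token almost everywhere. Its state at time $t$ is essentially determined by the tokens present at time $s$ and the status history. Under (2), these data reach too few states to cover $P_t$. The complete proof is in Appendix B.2. □

### 3.3 Determining the Threshold for One Transition

Taking $t=s+1$ in both theorems gives a criterion for every finite channel.

**Corollary 3 (Threshold for one transition).** *Fix $q$, a channel, and a step $j$, and start the sampler from $P_j$. As $L\to\infty$,*

$$\sup_p\inf_{\rm heads}D_{\rm KL}(P_{j+1}\|Q_{j+1})=
\begin{cases}e^{-\Omega(L)},&H(\xi_j\mid\xi_{j+1})>\Delta_j\log q,\\[2pt] \Omega(L),&H(\xi_j\mid\xi_{j+1})<\Delta_j\log q.\end{cases}\tag{3}$$

Theorem 1 of Anonymous (2027) evaluates the same transition before averaging over the current state. That conditional error depends only on the target and the schedule. Equation (3) shows that, after averaging, the mask alphabet and the refresh kernel decide whether the error is exponentially small or extensive.

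## 4 Optimizing the Masking Channel

Fix $M$ and $T$. A real number $q_{\rm c}$ is a *critical vocabulary size* for a class of channels if both statements below hold as $L\to\infty$.

- For every $q<q_{\rm c}$, one channel in the class, chosen independently of $L$ and $p$, allows output error $e^{-\Omega(L)}$ uniformly over all targets.
- For every $q>q_{\rm c}$, one noisy parity target has output error $\Omega(L)$ and total variation $1-e^{-\Omega(L)}$, uniformly over all channels in the class and all heads.

The second statement covers schedules tuned to the target and its length. We make no claim at $q=q_{\rm c}$.

### 4.1 Keeping the Masks Fixed

**Theorem 4 (Capacity of persistent masks).** *For $M\ge2$ and $T\ge1$, the persistent channels have critical vocabulary size $MT$. Uniform masks and uniform increments attain it.*

*Proof sketch.* A status history consists of one mask value and one reveal time, so its entropy is at most $\log(MT)$. For the uniform channel, concavity gives $H(\xi_A)\ge\Delta_A\log(MT)$ for every $A$. Theorems 1 and 2 then apply. Appendix C.1 contains the calculation. □

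The simultaneous treatment of several steps in Theorem 1 is needed here. If $M<q$, the first step of a persistent channel lies on the wrong side of (3). On the hard targets, an accurate sampler must therefore pass through an inaccurate intermediate distribution.

### 4.2 Refreshing the Masks

Given $\xi_{j+1}$, the previous status is described by whether it was masked and, if so, by its value. Hence

$$H(\xi_j\mid\xi_{j+1})\le(1-a_j)\log M+a_{j+1}h_2(a_j/a_{j+1}),\tag{4}$$

with equality for the fully refreshed channel. The best schedule places all steps at the threshold (3) simultaneously.

**Theorem 5 (Capacity of finite masks).** *Let $M\ge2$ and $T\ge1$. There are a unique real number $q_\star=q_\star(M,T)$ and a unique schedule $0=a_0<\dots<a_T=1$ satisfying*

$$(1-a_j)\log M+a_{j+1}h_2(a_j/a_{j+1})=(a_{j+1}-a_j)\log q_\star,\qquad 0\le j<T.\tag{5}$$

*The class of all channels with $M$ masks and $T$ steps has critical vocabulary size $q_\star$. The fully refreshed channel with this schedule attains it.*

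*Proof sketch.* Below $q_\star$, equation (5) implies condition (1). For the converse, we must exclude schedules that offset a deficit in an early step by a surplus in later steps. The total surplus from any given time onward is concave in the schedule. We construct nonnegative weights whose combination of these surpluses has maximum zero, attained at the solution of (5). Above $q_\star$, some final segment must then satisfy (2). The complete proof is in Appendix C.2. □

For example, $q_\star(M,1)=M$ and $q_\star(2,2)\approx5.96$. Let $T_\star(q,M)$ be the least number of steps for which some channel with $M$ masks allows worst case output error tending to zero as $L\to\infty$.

**Corollary 6 (Optimal step count).** *For all $q,M\ge2$, we have $T_\star(q,M)\le\lceil1+(\log q)^2/\log M\rceil$. For fixed $M\ge2$,*

$$\log q_\star(M,T)\sim\sqrt{2T\log M}\quad(T\to\infty),\qquad T_\star(q,M)\sim\frac{(\log q)^2}{2\log M}\quad(q\to\infty).\tag{6}$$

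*Proof sketch.* The reveal pattern supplies about $\log(1/u_j)$ nats per new token, and the masks must supply the remaining $\log(q_\star u_j)$. Thus $\rho_j\approx\log M/\log(q_\star u_j)$, and $\log^2(q_\star u_j)$ falls by about $2\log M$ per step. Appendix C.3 makes this precise. □

Take $q=50{,}257$ and $M=2$. In the limit of long sequences, persistent masks require exactly $25{,}129$ steps. Refreshed masks require at most $171$.

### 4.3 Separating the Channels at Finite Length

The length $L_0$ in Theorem 2 can be very large, and its noise level $\eta$ can be very small. The next result has weaker bounds but takes no limit in $L$.

**Theorem 7 (Bounds at every length).** *There are absolute constants $C,c>0$ such that the following hold for all $q\ge2$.*

*(a) For every $L\ge1$ and $\varepsilon\in(0,1)$, there is a fully refreshed channel with two masks and*

$$T\le C\varepsilon^{-1}(\log q)^2\log^2\!\big(4\varepsilon^{-1}\log q\big)$$

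*steps, on which every target has a sampler with $\mathrm{TV}(p,Q_T)\le\varepsilon$.*

*(b) Let $L$ be even, and let $p$ consist of independent pairs of equal uniform tokens. On a persistent channel with $M$ masks, any sampler with $\mathrm{TV}(p,Q_T)\le1/4$ has $T\ge c\min\{L,q^{1/3}/M\}$.*

*Proof sketch.* For (a), reveal a fraction of order $1/\log q$ of the remaining positions at each step. Finish with the entropy of the reveal pattern or, if few positions remain, with exact marginal heads. Part (b) is a quantitative version of Theorem 2 for pairs. Both proofs are in Appendix C.4. □

## 5 Conclusion

For independent reveals and unrestricted heads that see only the current state, we determined how large a vocabulary $M\ge2$ masks and $T$ steps can support on long sequences. The critical size is $MT$ with persistent masks and the solution of (5) with refreshed masks. Refreshing one random bit per masked position thus gives an exponential reduction in worst case steps, although it leaves the optimal path error unchanged. Our lower bounds do not cover samplers that choose their reveal positions. Such samplers can generate parity blocks in two rounds (Anonymous, 2027).

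## REFERENCES

Anonymous. Dependence cost of independent updates in masked diffusion. Under review at ICLR, 2027.

J. Austin, D. Johnson, J. Ho, D. Tarlow, and R. van den Berg. Structured denoising diffusion models in discrete state-spaces. *NeurIPS*, 2021.

A. S. Avestimehr, S. Diggavi, and D. Tse. Wireless network information flow: A deterministic approach. *IEEE Transactions on Information Theory*, 57(4), 2011.

Sijin Chen, Y. Ren, H. Zhao, Z. Cheng, Q. Gu, and L. Ying. Multi-mask diffusion language models for few-step generation. arXiv:2607.19686, 2026a.

Sitan Chen, K. Cong, and J. Li. Optimal inference schedules for masked diffusion models. *COLT*, 2026b.

Sitan Chen and L. Wang. Parallelism, critical windows, and separations among diffusion language models. arXiv:2609.20539, 2026.

P. Cuff. Distributed channel synthesis. *IEEE Transactions on Information Theory*, 59(11), 2013.

T. S. Han and S. Verdú. Approximation theory of output statistics. *IEEE Transactions on Information Theory*, 39(3), 1993.

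S. Hayakawa, Y. Takida, M. Imaizumi, H. Wakaki, and Y. Mitsufuji. Distillation of discrete diffusion through dimensional correlations. *NeurIPS Workshop on Machine Learning and Compression*, 2024.

R. Impagliazzo, L. Levin, and M. Luby. Pseudo-random generation from one-way functions. *STOC*, 1989.

H. Jiang, N. Haghtalab, and L. Chen. Diffusion language models are provably optimal parallel samplers. arXiv:2512.25014, 2025.

H. Lavenant and G. Zanella. Error bounds and optimal schedules for masked diffusions with factorized approximations. arXiv:2510.25544, 2025.

S. Sahoo et al. Simple and effective masked diffusion language models. *NeurIPS*, 2024.

T. Wu. KL before and after mixing: A round-complexity separation in parallel sampling. arXiv:2610.13924, 2026.

A. Wyner. The common information of two dependent random variables. *IEEE Transactions on Information Theory*, 21(2), 1975.

J. Yoo, W. Kim, C. Lee, and S. Hong. Infinite mask diffusion for few-step distillation. *ICML*, 2026. arXiv:2605.10518.

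## A Extended Related Work

**Random mask states.** The closest results are the one step constructions of Yoo et al. (2026) and Anonymous (2027, Appendix B.7), which partition an infinite mask space according to the target probabilities. The latter also observes that an atomic mask law realizes a target in one deterministic step when its atoms can be grouped suitably. Chen et al. (2026a) develop training and distillation with several masks. Hayakawa et al. (2024) obtain shared randomness from an explicit mixture component. Our thresholds account jointly for finite mask values, refreshes, and reveal patterns over several steps.

**Other measures of parallelism.** Wu (2026) separates path and output round counts for exact marginal heads. Chen & Wang (2026) compare diffusion processes through queries to approximate denoisers. Jiang et al. (2025) simulate circuits using chosen reveal positions and extra token positions. Our model has random reveals, no extra positions, and no restriction on the computation in the heads.

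**Origin of the techniques.** Lemma 8 follows the truncated second moment method for soft covering and resolvability (Wyner, 1975; Han & Verdú, 1993; Cuff, 2013). Classifying pairs of histories by the random maps that distinguish them parallels the cut analysis of Avestimehr et al. (2011). Pairwise independence is used as in the leftover hash lemma (Impagliazzo et al., 1989). The final count in Theorem 2 is a standard resolvability converse. Lemma 9 makes that count applicable to heads with unlimited private randomness.

## B Proof Details for Mask Entropy

### B.1 Covering the Target by Status Histories

Write $N_A=\sum_{j\in A}|D_j|$. Sums over $A$ range over the nonempty subsets of $\{s,\dots,t-1\}$.

**Lemma 8 (Covering bound).** *For every channel, length, target, and $s<t$, some sampler with deterministic heads, started from $P_s$, satisfies*

$$\mathrm{TV}(P_t,Q_t)\le\frac32\Big(\sum_A\mathbb E\min\{1,\pi(W_A\mid W_t)\,q^{N_A}\}\Big)^{1/2}.\tag{7}$$

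*Proof.* For each step $j$ and each state $z=(w,x_S)$ with $p(x_S)>0$, draw a completion $Y_j(z)\sim p(\cdot\mid x_S)$. Take the completions pairwise independent within a step, and the families for different steps independent. Head $i$ outputs $Y_j(z)_i$. The sampler never leaves the support of the true state laws, so heads at other states are irrelevant.

Fix a state $z_t=(w_t,x_{S_t})$ with $P_t(z_t)>0$. A history $\omega=(w_s,\dots,w_{t-1})$ leading to $w_t$ determines the sets $S_j$ and $D_j$. Put

$$b_j(\omega)=\frac1{p(x_{D_j}\mid x_{S_j})},\qquad I_j(\omega)=b_j(\omega)\,\mathbf 1\{Y_j(w_j,x_{S_j})_{D_j}=x_{D_j}\}.$$

The chain rule for $p(x_{S_t})$ gives

$$\frac{Q_t(z_t)}{P_t(z_t)}=\sum_\omega\pi(\omega\mid w_t)\prod_{j=s}^{t-1}I_j(\omega).\tag{8}$$

Each product has mean one over the completions.

Consider two histories $\omega,\omega'$. If $w_j\ne w'_j$, they query different states in step $j$, so $\mathbb E[I_j(\omega)I_j(\omega')]=1$. If $w_j=w'_j$, this expectation is at most $b_j(\omega)$, because $I_j(\omega)\le b_j(\omega)$. Let $A$ be the set of steps where they agree. The two products have covariance zero if $A$ is empty, and at most $\prod_{j\in A}b_j(\omega)$ otherwise. The histories agreeing with $\omega$ on $A$ have total weight $\pi(w_A\mid w_t)$. Define

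$$B(\omega,z_t)=\sum_A\pi(w_A\mid w_t)\prod_{j\in A}b_j(\omega).$$

Split (8) according to whether $B\le1$. The part with $B\le1$ has variance at most $\sum_\omega\pi(\omega\mid w_t)B\,\mathbf 1\{B\le1\}$. The other part is nonnegative, so its mean absolute deviation is at most twice its mean, which is $\sum_\omega\pi(\omega\mid w_t)\mathbf 1\{B>1\}$.

Now average over $z_t\sim P_t$. The statuses and tokens then have their true joint law. With $m=\mathbb E\min\{1,B\}$, Jensen's inequality yields

$$\mathbb E_Y\mathrm{TV}(P_t,Q_t)\le\tfrac12\sqrt m+m\le\tfrac32\sqrt m.$$

Given all statuses and $X_{S_j}$, the mean of $b_j$ is the support size of $p(X_{D_j}\in\cdot\mid X_{S_j})$, which is at most $q^{|D_j|}$. Integrating from the last step of $A$ to the first gives $\mathbb E[\prod_{j\in A}b_j\mid W]\le q^{N_A}$. Concavity and subadditivity of $\min\{1,\cdot\}$ bound $m$ by the sum in (7). Some choice of completions does at least as well as the average. □

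A uniformly random affine map over $\mathbb F_2$ sends distinct encoded states to pairwise independent uniform seeds. Using one such map per step justifies the remark after Theorem 1.

*Proof of Theorem 1.* Let $J$ be the step in which a given coordinate is revealed, and set

$$Z_A=\log\pi(\xi_A\mid\xi_t)+\mathbf 1\{J\in A\}\log q.$$

This variable takes finitely many values, and its mean is negative by (1). Hence $\mathbb Ee^{\theta Z_A}<1$ for every $A$ when $\theta\in(0,1)$ is small enough. Since $\min\{1,x\}\le x^\theta$ and coordinates are independent, the term for $A$ in (7) is at most $(\mathbb Ee^{\theta Z_A})^L$. Thus the total variation is exponentially small, uniformly in $p$.

To obtain relative entropy, mix each head with the uniform law at weight $\delta=e^{-L}$. This changes $Q_t$ by at most $L\delta$ in total variation. Since $p(x_{S_s})\ge p(x_{S_t})$, it also ensures $Q_t\ge(\delta/q)^LP_t$. For numbers $x>y>0$, we have $x\log(x/y)\le(x-y)(1+\log(x/y))$. Summing over the states with $P_t>Q_t$ gives

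$$D_{\rm KL}(P_t\|Q_t)\le\big(1+L\log(q/\delta)\big)\,\mathrm{TV}(P_t,Q_t).$$

The right side is exponentially small. □

### B.2 Counting the Reachable States

For each head and state, fix a most likely token and call it the *default*. A *deviation* is a revealed token that differs from its default. A block is *violated* if it is fully revealed and has nonzero sum.

**Lemma 9 (Few violations imply few deviations).** *Let $\varepsilon\in(0,1)$, and set*

$$\bar\rho=\frac{\varepsilon}{8T},\qquad K=k\bar\rho^{-k},\qquad \eta=\frac{\varepsilon}{32K}.$$

*For any channel with $T$ steps and any sampler, the probability that steps $s,\dots,t-1$ create more than $\varepsilon L$ deviations and at most $\eta L$ violated blocks is at most $3e^{-\eta L}$.*

*Proof.* Call step $j$ *small* if $\rho_j<\bar\rho$, and *large* otherwise. Each coordinate is independently revealed in a small step with probability at most $T\bar\rho=\varepsilon/8$. By the exponential Markov inequality, more than $\varepsilon L/2$ coordinates are revealed in small steps with probability at most $e^{-\varepsilon L/4}$.

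For a large step, let $U_j$ count its deviations and $V_j$ its newly violated blocks. Given the past, each count is a sum of independent Bernoulli variables. Write $\bar U_j,\bar V_j$ for the conditional means.

Consider an unfinished block. For each of its masked positions, let $\delta_i=1-\max_x r_{j,i}(x\mid z)$. The block contributes at most $k\max_i\delta_i$ to $\bar U_j$. It is completed in this step with probability at least $\bar\rho^k$. Given completion and all its tokens except the one at $i$, exactly one value at $i$ gives zero sum. The block therefore contributes at least $\bar\rho^k\max_i\delta_i$ to $\bar V_j$. It follows that $\bar U_j\le K\bar V_j$.

A Bernoulli variable with mean $x$ has moment generating function at most $\exp((e^\lambda-1)x)$. Taking $\lambda=\pm1$ and conditioning successively over the large steps gives

$$\mathbb E\exp\sum_j(U_j-2\bar U_j)\le1,\qquad \mathbb E\exp\sum_j(\bar V_j/2-V_j)\le1.\tag{9}$$

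By the second inequality, the event $\{\sum V_j\le\eta L,\ \sum\bar V_j>4\eta L\}$ has probability at most $e^{-\eta L}$. If $\sum\bar V_j\le4\eta L$, then $\sum\bar U_j\le\varepsilon L/8$. By the first inequality, this occurs together with $\sum U_j>\varepsilon L/2$ with probability at most $e^{-\varepsilon L/4}$. Adding the three probabilities proves the lemma. □

*Proof of Theorem 2.* Choose $\varepsilon\in(0,1/2)$ and $k\ge4$ so that

$$2\varepsilon+h_2(\varepsilon)+(3\varepsilon+2/k)\log q\le\gamma/2.\tag{10}$$

Take $\eta$ from Lemma 9 and assume $L\ge k$. There are at most $2L/k$ blocks, and each block law is at most $q$ times the uniform law. Hence $p(x_S)\le q^{2L/k-|S|}$ for every $S$. Under $p$, the expected number of violated blocks is at most $\eta L/2$. A Chernoff bound shows that this number exceeds $\eta L$ with probability at most $e^{-\eta L/6}$.

Call a history $(w_s,\dots,w_t)$ *typical* if

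$$\pi(w_s,\dots,w_t)\ge e^{-L(H(\xi_s,\dots,\xi_t)+\varepsilon)},\qquad \pi(w_t)\le e^{-L(H(\xi_t)-\varepsilon)},$$

$$|S_s|\le(a_s+\varepsilon)L,\qquad |S_t|\ge(a_t-\varepsilon)L.$$

A history is atypical with probability at most $4e^{-c_1L}$, where $c_1>0$ depends only on $M,T,\varepsilon$. To see the uniformity, note that the surprisal $Z\ge0$ of any variable with at most $R=(M+1)^{T+1}$ values satisfies $\mathbb Ee^{Z/2}\le\sqrt R$. Bernstein's inequality therefore handles the first two conditions uniformly over channels. Hoeffding's inequality handles the last two.

Let $G$ be the set of states at time $t$ reachable from a typical history, arbitrary tokens on $S_s$, and at most $\varepsilon L$ deviations. The history, the initial tokens, and the positions and values of the deviations determine every later state. Thus

$$|G|\le e^{L(H(\xi_s,\dots,\xi_t)+\varepsilon)}\;q^{(a_s+\varepsilon)L}\;e^{Lh_2(\varepsilon)}q^{\varepsilon L}.$$

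Each state in $G$ has true probability at most $e^{-L(H(\xi_t)-\varepsilon)}q^{2L/k-(a_t-\varepsilon)L}$. By (2) and (10), $P_t(G)\le e^{-\gamma L/2}$.

Let $E$ consist of the states outside $G$ with at most $\eta L$ violated blocks. The statuses have their true law under the sampler, so Lemma 9 gives

$$Q_t(E)\le4e^{-c_1L}+3e^{-\eta L},\qquad\text{while}\qquad P_t(E)\ge1-e^{-\gamma L/2}-e^{-\eta L/6}.$$

This proves the total variation bound. Data processing gives $D_{\rm KL}(P_t\|Q_t)\ge P_t(E)\log(1/Q_t(E))-\log2$, which proves the other bound. □

## C Proof Details for Channel Optimization

### C.1 Evaluating Persistent Channels

*Proof of Theorem 4.* The history of one coordinate in a persistent channel takes at most $MT$ values. If $q>MT$, then (2) holds for every such channel with $s=0$, $t=T$ and $\gamma=\log(q/(MT))$. Theorem 2 gives the lower bound.

Now use uniform masks and $a_j=j/T$. For $A=\{j_1<\dots<j_n\}$, put $j_{n+1}=T$ and $\ell_i=(j_{i+1}-j_i)/T\in[1/T,1]$. With probability $\ell_i/M$, the vector $\xi_A$ shows a given mask value at $j_1,\dots,j_i$ and $*$ afterwards. Hence

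$$H(\xi_A)\ge\sum_{i=1}^n\ell_i\log(M/\ell_i).$$

The function $\ell\log(M/\ell)$ is concave, so its minimum on $[1/T,1]$ is $\min\{T^{-1}\log(MT),\log M\}$. This equals $T^{-1}\log(MT)$, because $M^{T-1}\ge T$ for $M\ge2$. Therefore $H(\xi_A)\ge\Delta_A\log(MT)$. Since $\xi_T$ is constant, Theorem 1 applies with $s=0$ and $t=T$ whenever $q<MT$. □

### C.2 Solving the Capacity Recurrence

Put $\mu=\log M$ and

$$\varphi(x)=-x\log x,\qquad\psi(x)=(1+x)\log(1+x)-x\log x.$$

The function $\psi$ is strictly increasing and concave, with $\psi(0)=0$ and $\psi(1)=2\log2$. It satisfies

$$\log(1+x)\le\psi(x)\le1+\log(1+x).\tag{11}$$

With $v=\log q_\star$, dividing (5) by $\Delta_j$ gives

$$v=\mu\,u_j/\Delta_j+\psi(a_j/\Delta_j).\tag{12}$$

*Proof of Theorem 5.*

**Existence.** For $a\ge0$, the function $\Delta\mapsto\mu(1-a)_+/\Delta+\psi(a/\Delta)$ decreases strictly from infinity to zero. For each $v>0$, it equals $v$ at a unique $\Delta$, which depends continuously on $(a,v)$. Start at $a_0=0$ and add these increments successively. The endpoint $a_T$ is continuous in $v$ and tends to zero as $v\to\infty$. At $v=\mu$, we have $a_T\ge a_1=1$. Some $v\ge\mu$ therefore gives $a_T=1$, and the increasing nodes solve (12). Fix this solution.

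**Achievability.** Use the fully refreshed channel with this schedule. Apply the entropy chain rule from the last index of $A$ to the first. Conditioning reduces entropy and $\xi$ is Markov, so

$$H(\xi_A)\ge\sum_{j\in A}H(\xi_j\mid\xi_{j+1},\dots,\xi_T)=\sum_{j\in A}H(\xi_j\mid\xi_{j+1})=\Delta_A\log q_\star.$$

Theorem 1 applies for every $q<q_\star$.

**Two properties of the solution.** For $1\le j<T$,

$$\log\frac{q_\star\Delta_j}{Ma_j}>0,\qquad \Delta_j\le2\Delta_{j-1}.\tag{13}$$

The first follows from (11), (12) and $u_j\ge\Delta_j$. For the second, suppose that $\Delta_j>2\Delta_{j-1}$. Then

$$\frac{u_{j-1}}{\Delta_{j-1}}>1+\frac{2u_j}{\Delta_j}\ge2+\frac{u_j}{\Delta_j},\qquad \frac{a_j}{\Delta_j}\le\frac{a_{j-1}}{\Delta_{j-1}}+1.$$

Passing from $j-1$ to $j$ thus lowers the first term of (12) by more than $2\mu$. By monotonicity and subadditivity of $\psi$, it raises the second term by at most $\psi(1)\le2\mu$. This contradicts (12).

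**A bound for all schedules.** Define the surplus of a step by

$$g(a,b)=(1-a)\mu+\varphi(a)+\varphi(b-a)-\varphi(b)-(b-a)v.$$

Equation (5) says that $g(a_j,a_{j+1})=0$. For an arbitrary schedule $x=(x_0,\dots,x_T)$, put

$$F_s(x)=\sum_{j=s}^{T-1}g(x_j,x_{j+1})=\varphi(x_s)+\sum_{j=s}^{T-1}\big[(1-x_j)\mu+\varphi(x_{j+1}-x_j)\big]-(1-x_s)v.$$

Each $F_s$ is concave, and $F_0$ is strictly concave. Set $\lambda_{-1}=0$, $\lambda_0=1$, and

$$\lambda_j=\lambda_{j-1}\,\frac{\log(q_\star\Delta_{j-1}/a_j)}{\log\big(q_\star\Delta_j/(Ma_j)\big)},\qquad1\le j<T.$$

By (13) and $M\ge2$, this sequence is nondecreasing. Consequently

$$F(x)=\sum_{s=0}^{T-1}(\lambda_s-\lambda_{s-1})F_s(x)=\sum_{j=0}^{T-1}\lambda_j\,g(x_j,x_{j+1})$$

is strictly concave. The partial derivatives of $g$ are

$$\partial_ag=\log\frac{q_\star(b-a)}{Ma},\qquad\partial_bg=-\log\frac{q_\star(b-a)}{b}.$$

The definition of $\lambda_j$ makes $\partial F/\partial x_j$ vanish at our solution for every $1\le j<T$. Since $F$ is zero there,

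$$F(x)\le0\ \text{ for every schedule }x,\quad\text{with equality only at }x=(a_j)_j.\tag{14}$$

**Uniqueness.** Given two solutions, use the one with smaller $v$ to define $F$, and call the other $(x,v')$. Then $F_s(x)=(1-x_s)(v'-v)\ge0$ for all $s$. By (14), the schedules coincide, and hence $v'=v$.

**Converse.** Let $q>q_\star$, and take any channel with $M$ masks and schedule $x$. The chain rule and (4) give

$$H(\xi_s,\dots,\xi_{T-1}\mid\xi_T)-(1-x_s)\log q\le F_s(x)-(1-x_s)\log(q/q_\star).$$

Multiply by $\lambda_s-\lambda_{s-1}\ge0$ and sum over $s$. By (14) and $x_0=0$, the result is at most $-\log(q/q_\star)$. The weights sum to $\lambda_{T-1}$. Some $s$ therefore satisfies (2) with $t=T$ and $\gamma=\log(q/q_\star)/\lambda_{T-1}$. This $\gamma$ does not depend on the channel, so Theorem 2 supplies one target for all channels. □

### C.3 Estimating the Critical Vocabulary Size

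*Proof of Corollary 6.* For the solution of (12), let $y_j=\log(q_\star u_j)$, so $y_0=v$. Equation (12) gives $1/\rho_j\le v/\mu$. Also,

$$\frac1{u_j}\le1+\frac{a_j}{\Delta_j}\le\frac1{\rho_ju_j}.$$

Combining these facts with (11) and (12) gives

$$y_j-1-\log(v/\mu)\le\mu/\rho_j\le y_j,\qquad0\le j<T.\tag{15}$$

In particular, $y_j>0$. For $j\le T-2$, we have $y_j-y_{j+1}=-\log(1-\rho_j)\ge\mu/y_j$, and so

$$y_j^2-y_{j+1}^2\ge\mu.\tag{16}$$

Summing gives $v^2>(T-1)\mu$. Thus $q_\star>q$ whenever $T\ge1+(\log q)^2/\mu$, which proves the first claim.

Now fix $M$ and let $T\to\infty$, so that $v\to\infty$. Uniformly over steps with $y_j\ge\sqrt v$, equation (15) gives $\rho_j=(1+o(1))\mu/y_j=o(1)$. None of these is the last step, and each satisfies $y_j^2-y_{j+1}^2=(2+o(1))\mu$. There are therefore $(1+o(1))v^2/(2\mu)$ of them. By (16), at most $1+v/\mu$ steps remain. Hence $T\sim v^2/(2\mu)$. Inverting this relation and applying Theorem 5 proves (6). □

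### C.4 Bounding the Error at Finite Length

*Proof of Theorem 7(a).* Use two fully refreshed masks, and set

$$\theta=\frac1{2\log_2q},\qquad T_1=1+\Big\lceil\frac{2\log q}{\theta}\Big\rceil,\qquad n_0=\frac6\theta\log\frac{3T_1}{\varepsilon}.$$

As long as $u_jL\ge n_0$, choose $\rho_j=\theta/2$ if $u_j>1/q$, and $\rho_j=1$ otherwise. This phase has at most $T_1$ steps. We apply Lemma 8 to each step separately.

Suppose $\rho_j=\theta/2$, and let $n=L-|S_j|$. Then $\pi(W_j\mid W_{j+1})\le2^{-n}$. Since $q^\theta=\sqrt2$ and $\theta\le1/2$, the expectation in (7) is at most

$$\mathbb E\big(2^{-n}q^{|D_j|}\big)^\theta=\Big[1-u_j+u_j2^{-\theta}\big(1+(\sqrt2-1)\theta/2\big)\Big]^L\le(1-u_j\theta/3)^L.$$

Suppose instead that $\rho_j=1$ and $u_j\le1/q$. Then $W_{j+1}$ is constant, and the expectation is at most

$$\mathbb E\big[\pi(W_j)q^{|D_j|}\big]=\big[(1-u_j)^2+qu_j^2/2\big]^L\le(1-u_j/2)^L.$$

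In both cases, some heads map $P_j$ to within total variation $\frac32e^{-\theta n_0/6}=\varepsilon/(2T_1)$ of $P_{j+1}$. Markov kernels contract total variation, so the whole phase contributes at most $\varepsilon/2$.

If the phase ends with $0<u_jL<n_0$, divide the remaining reveal probability equally among $T_2=\lceil n_0^2/\varepsilon\rceil$ steps, and use exact conditional marginals. Started from $P_j$, these steps produce $p$ conditional on any status history in which none of them reveals two positions. The other histories have probability at most $\binom L2u_j^2/T_2\le\varepsilon/2$. The total error is at most $\varepsilon$, and $T_1+T_2$ satisfies the stated bound. □

*Proof of Theorem 7(b).* We may assume $T\le L/15000$. Call a pair *open* if both positions are masked, and count only deviations in pairs that are open at the start of the step. Call a step small if $\rho_j<1/(100T)$, and large otherwise. By Markov's inequality, small steps reveal more than $L/12$ positions with probability at most $0.12$.

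For a large step, let $U_j$ be the number of counted deviations. Let $V_j$ be the number of open pairs completed with unequal tokens. In the notation of Lemma 9, an open pair contributes $\rho_j(\delta_1+\delta_2)$ to $\bar U_j$ and at least $\rho_j^2\max\{\delta_1,\delta_2\}$ to $\bar V_j$. Thus $\bar U_j\le200T\,\bar V_j$.

Given the past, $V_j=0$ with probability at most $e^{-\bar V_j}$. Successive conditioning gives $\mathbb E\big[\mathbf 1\{\sum V_j=0\}\,e^{\sum\bar V_j}\big]\le1$. The event $\{\sum V_j=0,\ \sum\bar V_j>3\}$ therefore has probability at most $e^{-3}<0.05$. By the first inequality in (9), the event $\{\sum\bar V_j\le3,\ \sum U_j>L/12\}$ has probability at most $e^{1200T-L/12}<0.05$.

The output lies in the support of $p$ with probability at least $3/4$. With probability at least $1/2$, it does so with at most $L/6$ counted deviations. Such an output is determined by the status history and those deviations, since every token revealed after its partner must copy that partner. These outputs form a set $G$ with $|G|\le(MT)^L2^Lq^{L/6}$. Therefore

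$$\tfrac14\le p(G)\le(2MT)^Lq^{-L/3}.$$

Since $L\ge2$, this gives $T\ge q^{1/3}/(4M)$. □
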